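\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\title{Counting ties in the final topology for preference spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the final topology, the strict preferences form a Hausdorff space whose only paths are constant, and adding any other preference destroys the Hausdorff property. We determine how many ties are needed to do better, for an infinite set of alternatives no larger than the continuum. A domain that is invariant under relabeling and $(d-1)$-connected must allow $d$ ties. The gap-free preferences with at most $d$ ties attain this bound and form a dense, regular Hausdorff domain. In particular, one tie suffices for path-connectedness. With countably many alternatives, this domain is homeomorphic to N\"obeling's universal $d$-dimensional space. With uncountably many, every continuous real-valued function on a dense, connected, relabeling-invariant domain is constant. Finally, with countably many alternatives and no invariance requirement, every nonempty compact metrizable space without isolated points occurs as a maximal Hausdorff domain. One such domain is an arc that omits only countably many strict preferences.
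\end{abstract}
\newpage

\section{Introduction}

Comparative statics in preferences requires a domain in which one preference can be deformed into another, and in which limits are unique. That is, the domain should be path-connected and Hausdorff. Indifferences bear on both requirements. A path that reverses the ranking of two alternatives must pass through a tie, while a preference with a tie cannot be separated from the preferences that break it.

Schenone \cite{schenone} studies this tension in the \emph{final topology}, the topology that preferences inherit from pointwise convergence of utilities. He shows that the space of all preferences is path-connected but not Hausdorff. He also shows that the strict preferences are Hausdorff, have only constant paths, and lie in no larger Hausdorff domain. He reads these results as a trade-off between the two properties, and recovers the Hausdorff property for non-strict preferences by putting a topology on the alternatives.

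In this paper, we ask how far the trade-off extends, and we answer by counting ties. The set of alternatives, $X$, is infinite, is no larger than the continuum, and carries no topology. An indifference class with $k$ elements counts as $k-1$ ties. To rule out domains that favor particular alternatives or rankings, we consider two conditions. A domain is \emph{neutral} if it is invariant under relabeling the alternatives. It is \emph{rich} if it realizes every strict ranking of every finite set.

Theorem \ref{th:lower} gives two lower bounds. A separable metrizable domain of dimension $d\geq1$ contains a preference with at least $d$ ties. So does a neutral domain that is $(d-1)$-connected, meaning that spheres of dimension less than $d$ can be filled in.

Theorems \ref{th:neutral} and \ref{th:nobeling} show that one domain attains both bounds. Let $\cN_d$ consist of the preferences that have at most $d$ ties and no gaps, so that some alternative lies between any two strictly ranked ones. This domain is neutral, rich, regular Hausdorff, and $(d-1)$-connected. Thus, a single tie reconciles the Hausdorff property with path-connectedness. When $X$ is countable, we identify $\cN_d$ up to homeomorphism. It is N\"obeling's space of points in $\R^{2d+1}$ with at most $d$ rational coordinates, which contains a copy of every separable metrizable space of dimension at most $d$.

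Theorem \ref{th:tradeoff} shows that two trade-offs do hold for all neutral and rich domains. First, such a domain cannot be both regular and $k$-connected for every $k$. Second, if $X$ is uncountable and the domain is connected, then every continuous model with real-valued outcomes is constant.

Lastly, we drop neutrality and take $X$ countable. Theorem \ref{th:compact} shows that every nonempty compact metrizable space without isolated points is homeomorphic to a rich, maximal Hausdorff domain with no more ties than its dimension. Proposition \ref{prop:arc} gives the exact limit of Schenone's maximality result in this setting. A Hausdorff domain that omits finitely many strict preferences has only constant paths, but one that omits countably many can be homeomorphic to $[0,1]$.

\paragraph{Related Literature}

The closest work is Schenone \cite{schenone}. We use his description of the final topology and his no-gap condition, and we adapt his argument for the Hausdorff property. Our theorems are consistent with his results quoted above. They show that the trade-off between his two spaces does not extend to domains in general.

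Well-behaved connected domains are known when the alternatives have Euclidean structure. Under closed convergence, Chichilnisky \cite{chichilnisky} proves that several spaces of preferences are contractible, and Chambers and Echenique \cite{spherical} identify a domain homeomorphic to a sphere. These domains are not neutral and do not bound the number of ties. For finite $X$, Ovchinnikov \cite{ovchinnikov} and Fang \cite{fang} attach cell complexes to families of weak orders. In that case the Hausdorff domains themselves are discrete. O'Callaghan \cite{ocallaghan} represents continuous families of preferences over a countable set by continuous families of utilities, a result we use below.

Theorem \ref{th:nobeling} rests on the characterization of N\"obeling spaces by Nag\'orko \cite{nagorko} and Levin \cite{levin}. Hensel and Przytycki \cite{hensel} and Gabai \cite{gabai} use such characterizations to recognize spaces of laminations. Regular spaces on which all continuous real functions are constant go back to Hewitt \cite{hewitt}; see also Ciesielski and Wojciechowski \cite{ciesielski}. For uncountable $X$, our domain $\cN_1$ is a path-connected example with a one-line definition. Banakh and Stelmakh \cite{banakh} study Hausdorff spaces in which the closures of nonempty open sets always meet, as happens in Theorem \ref{th:tradeoff}(a).

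The proofs borrow several classical techniques: Borsuk--Ulam arguments \cite{dold,ramos}, Dugundji's extension formula \cite{dugundji}, general position in dimension theory \cite{engelking}, and dependence on countably many coordinates \cite{bockstein}. To our knowledge, the theorems they yield here are new.

\paragraph{Organization}
Section \ref{sec:model} sets up the model. Section \ref{sec:results} presents the lower bounds, the domains that attain them, and the remaining trade-offs. Section \ref{sec:compact} drops neutrality, and Section \ref{sec:conclusions} concludes. The appendix contains the proofs.

\section{Model}\label{sec:model}

Throughout, $X$ is a set with $\aleph_0\leq|X|\leq2^{\aleph_0}$.\footnote{This is the relevant range. If $X$ is finite, every Hausdorff domain is discrete. If $X$ is larger than the continuum, every utility function has an infinite indifference class.} We give the space of utility functions, $\R^X$, the product topology. Let $\cP$ be the set of preferences on $X$ that have a utility representation, and let $F:\R^X\to\cP$ send a utility to the preference it represents. For $p\in\cP$, we write $\succ_p$, $\succsim_p$ and $\sim_p$ for strict preference, weak preference and indifference.

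A subset of $\cP$ is open in the final topology if its preimage under $F$ is open. Schenone \cite{schenone} shows that $F$ is an open map and that the topology is generated by the sets
\[
[x,y]=\{p\in\cP:x\succ_py\}.
\]
Hence the sets
\[
B_A(p)=\{q\in\cP:\ x\succ_py\Rightarrow x\succ_qy\ \text{ for all }x,y\in A\},
\]
with $A\subset X$ finite, form a neighborhood basis at $p$.

A \emph{domain} is a nonempty subspace $\cD\subset\cP$. Since $F$ is open, the subspace topology of $\cD$ is also its final topology relative to $F^{-1}(\cD)$. A \emph{ranking} is a linear order $\sigma$ on a finite subset of $X$, called its support. We write $[\sigma]$ for the open set of preferences whose restriction to the support is $\sigma$.

\begin{Definition}
A domain is \emph{neutral} if it is invariant under every permutation of $X$. It is \emph{rich} if it meets $[\sigma]$ for every ranking $\sigma$; equivalently, if it is dense in $\cP$.
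\end{Definition}

\begin{Definition}
The \emph{number of ties} of $p$ is $\sum_C(|C|-1)\in\{0,1,\dots,\infty\}$, where $C$ ranges over its indifference classes. The preference $p$ \emph{has no gaps} if $x\succ_py$ implies $x\succ_pz\succ_py$ for some $z$. We let $\cN_d$ be the set of preferences with no gaps and at most $d$ ties, and we let $\cN_\infty=\bigcup_{d<\infty}\cN_d$.
\end{Definition}

A preference is \emph{strict} if it has no ties. We say $q$ \emph{refines} $p$ if $x\succ_py$ implies $x\succ_qy$. A domain is \emph{$k$-connected} if every continuous map into it from a sphere $S^j$, $0\leq j\leq k$, extends over the ball. Thus, $0$-connected means path-connected, and a contractible domain is $k$-connected for every $k$. A domain is \emph{regular} if each point has a basis of closed neighborhoods. Dimension means covering dimension, with $\dim\emptyset=-1$.

\section{Results}\label{sec:results}

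\subsection{Lower bounds on the number of ties}

A nonconstant path of preferences requires one tie. Our first theorem extends this observation in two directions.

\begin{Theorem}\label{th:lower}
Let $d\geq1$ be an integer. A domain $\cD$ contains a preference with at least $d$ ties if either of the following holds:
\begin{enumerate}
\item[(a)] $\cD$ is separable and metrizable, and $\dim\cD\geq d$;
\item[(b)] $\cD$ is neutral and $(d-1)$-connected.
\end{enumerate}
\end{Theorem}

For part (a), the preferences with a fixed pattern of ties form a zero-dimensional set, so each further dimension costs a tie. For part (b), a path from a preference to its copy with two alternatives swapped must tie those alternatives. Higher connectivity lets us make this argument for $d$ pairs at once.

\subsection{Domains that attain the bounds}

The next example shows how a tie can be compatible with the Hausdorff property.

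\begin{example}
Let $X=\mathbb{Q}\cup\{*\}$. For $t\in[0,1]$, let $u_t(x)=x$ on $\mathbb{Q}$ and $u_t(*)=t$. Then $t\mapsto F(u_t)$ is a path in $\cN_1$. Any two of its points rank $*$ and some rational in opposite ways, so they have disjoint neighborhoods. When $t$ is rational, $*$ is tied with $t$. Breaking this tie in either direction creates a gap, so neither refinement belongs to $\cN_1$.
\end{example}

Joining two arbitrary members of $\cN_1$ is harder. A path may have to reverse a continuum of pairs, never two at the same time, and without creating a gap. We achieve this with algebraically independent utility values.

\begin{Theorem}\label{th:neutral}
For every integer $d\geq1$, the domain $\cN_d$ is neutral, rich, regular Hausdorff, and $(d-1)$-connected. The domain $\cN_\infty$ is neutral, rich, Hausdorff, and $k$-connected for every $k$.
\end{Theorem}

Hence the bound in Theorem \ref{th:lower}(b) is exact, and requiring richness, regularity and the Hausdorff property costs no further ties. For countable $X$ we can describe $\cN_d$ completely. Let
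\[
\nu^d=\{z\in\R^{2d+1}:\text{at most $d$ coordinates of $z$ are rational}\}.
\]

\begin{Theorem}\label{th:nobeling}
If $X$ is countable, then $\cN_d$ is homeomorphic to $\nu^d$ for every integer $d\geq1$.
\end{Theorem}

In particular, $\cN_d$ is then completely metrizable. Every separable metrizable space of dimension at most $d$ embeds in $\nu^d$ \cite{engelking}. So Theorem \ref{th:lower}(a) is exact for every such space. For countable $X$ and $d\geq1$, a nonempty separable metrizable space is homeomorphic to a domain with at most $d$ ties per preference if and only if its dimension is at most $d$.

\subsection{The trade-offs that remain}

Theorem \ref{th:neutral} gives up regularity at $d=\infty$, and Theorem \ref{th:nobeling} gives metrizability only for countable $X$. No other choice of neutral and rich domain removes these restrictions.

\begin{Theorem}\label{th:tradeoff}
Let $\cD$ be a neutral and rich domain.
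\begin{enumerate}
\item[(a)] If $\cD$ is $k$-connected for every $k$, then the closures in $\cD$ of any two nonempty open subsets of $\cD$ meet. Hence $\cD$ is not regular, and every continuous function $\cD\to\R$ is constant.
\item[(b)] If $X$ is uncountable and $\cD$ is connected, then every continuous function $\cD\to\R$ is constant.
\end{enumerate}
\end{Theorem}

The reason for part (b) is that a continuous real outcome depends on only countably many alternatives. Neutrality lets us arrange those alternatives in an increasing sequence. Connectedness then lets us swap any two neighbors in the sequence by passing through a tie, and such a swap cannot change the outcome.

\section{Dropping neutrality}\label{sec:compact}

When $X$ is countable, the strict preferences form a Cantor set, and Schenone shows that no larger domain is Hausdorff. One might expect this maximality to be tied to the disconnectedness of the Cantor set. It is not.

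\begin{Theorem}\label{th:compact}
Let $X$ be countable, and let $K$ be a nonempty compact metrizable space without isolated points. There is a rich domain $\cD$, homeomorphic to $K$, such that:
\begin{enumerate}
\item[(a)] every strict preference refines exactly one member of $\cD$;
\item[(b)] no domain that properly contains $\cD$ is Hausdorff;
\item[(c)] if $\dim K$ is finite, every member of $\cD$ has at most $\dim K$ ties.
\end{enumerate}
\end{Theorem}

The assumptions on $K$ are necessary: for countable $X$, a compact Hausdorff domain is second countable and so metrizable, and a rich domain has no isolated points. The number of ties in (c) is optimal by Theorem \ref{th:lower}(a). For the interval, the domain can be made to differ very little from the strict preferences.

\begin{Proposition}\label{prop:arc}
Let $X$ be countable. There is a domain homeomorphic to $[0,1]$ that contains all but countably many strict preferences, and whose members have at most one tie. In contrast, every path in a Hausdorff domain that contains all but finitely many strict preferences is constant.
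\end{Proposition}

This arc is an infinite analogue of listing all permutations by adjacent transpositions, as in Johnson \cite{johnson}. It is rich, metrizable and contractible, so neutrality cannot be dropped from Theorem \ref{th:lower}(b) or Theorem \ref{th:tradeoff}(a).

\section{Conclusions}\label{sec:conclusions}

For an infinite set of alternatives no larger than the continuum, one tie is enough to make a neutral and rich domain both Hausdorff and path-connected. Each further degree of connectivity costs exactly one more tie. Whether such a domain supports comparative statics with real-valued outcomes depends on the number of alternatives. With countably many, the domain can be completely metrizable. With uncountably many, an analyst who wants a nonconstant continuous outcome must give up neutrality, richness or connectedness.

\appendix
\section{Proofs}

We denote metrics by $\rho$, and set the distance to the empty set equal to $1$. We use the following facts about separable metrizable spaces \cite{engelking}, where $k\geq0$.
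\begin{enumerate}
\item[(D1)] Dimension does not increase on passing to a subspace. A countable union of closed sets of dimension at most $k$ has dimension at most $k$.
\item[(D2)] A union of $k+1$ subspaces of dimension at most $0$ has dimension at most $k$.
\item[(D3)] A space of dimension at most $k$ is the union of an $F_\sigma$ set of dimension at most $0$ and a set of dimension at most $k-1$.
\item[(D4)] Every open cover of a space of dimension at most $k$ has a countable, locally finite, open refinement in which each point lies in at most $k+1$ sets.
\end{enumerate}

We say $p$ \emph{admits} a ranking $\sigma$ if $x\succsim_py$ whenever $\sigma$ puts $x$ above $y$. The preferences that admit $\sigma$ form a closed set. We say $p$ and $q$ \emph{conflict} on $Y\subset X$ if $x\succ_py$ and $y\succ_qx$ for some $x,y\in Y$. Conflicting preferences have the disjoint neighborhoods $[x,y]$ and $[y,x]$.

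\begin{Lemma}\label{lem:rank}
\begin{enumerate}
\item[(a)] Suppose $p$ admits a ranking $\sigma$ with support $A$. Then $[\sigma]\subset B_A(p)$, and $\sigma$ extends to any larger finite set as a ranking admitted by $p$. If $\cD$ is rich, $p$ lies in the closure of $[\sigma]\cap\cD$.
\item[(b)] Preferences that do not conflict on a finite set admit a common ranking of it.
\item[(c)] Rankings that agree on the intersection of their supports have a common extension.
\item[(d)] Distinct members of a rich Hausdorff domain conflict.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) The rankings admitted by $p$ are those obtained by ordering each indifference class arbitrarily. This gives the first two claims. If $\tau$ is an admitted extension of $\sigma$ to $A'$, then $\emptyset\neq[\tau]\cap\cD\subset[\sigma]\cap B_{A'}(p)$, which gives the third.

(b) Rank by the first preference, break ties by the second, and break the remaining ties arbitrarily.

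(c) The common elements divide both rankings into corresponding intervals. In each interval, put the elements of the first ranking above those of the second.

(d) If $p$ and $q$ do not conflict, then by (a) and (b) each set $B_A(p)\cap B_A(q)$ contains some $[\sigma]$, and so meets the domain.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

\begin{Lemma}\label{lem:equiv}
Let $\cD$ be neutral and $(m-1)$-connected, and let $G$ be a finite group of permutations of $X$. Let $T$ be a finite free $G$-CW complex of dimension $m$. There are continuous maps $f:T\to\cD$ and $\delta_{xy}:T\to[0,\infty)$, for $x,y\in X$, such that
\[
\delta_{xy}(t)>0\iff x\succ_{f(t)}y,\qquad\text{and}\qquad\delta_{gx,gy}(gt)=\delta_{xy}(t)\ \text{ for all }g\in G.
\]
\end{Lemma}
\begin{proof}
By neutrality, $G$ acts on $\cD$ by homeomorphisms. Build an equivariant $f$ one skeleton at a time: extend over one cell in each orbit by $(m-1)$-connectedness, and over the other cells by equivariance. Take a $G$-invariant metric on $T$, and let $\delta_{xy}(t)$ be the distance from $t$ to the closed set $\{s:y\succsim_{f(s)}x\}$.
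\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(a) Suppose every member has at most $d-1$ ties. Since $\cD$ is second countable, there is a countable $Y\subset X$ such that the sets $[x,y]$ with $x,y\in Y$ generate its topology. For $0\leq k<d$, let $\cD_k$ be the set of members whose restriction to $Y$ has exactly $k$ ties.

Only countably many equivalence relations $E$ on $Y$ have $k$ ties. For each of them, let $\cD_E$ be the set of members whose indifference relation on $Y$ is $E$. A member of $\cD_k$ lies in $\cD_E$ as soon as it ties all pairs in $E$, so $\cD_E$ is closed in $\cD_k$. Within $\cD_E$, each generating set $[x,y]$ is empty or is the complement of $[y,x]$, so $\dim\cD_E\leq0$. By (D1), $\dim\cD_k\leq0$. By (D2), $\dim\cD\leq d-1$, a contradiction.

(b) Take distinct alternatives $a_1,b_1,\dots,a_d,b_d$. Let the $i$th generator of $G=(\mathbb{Z}/2)^d$ swap $a_i$ and $b_i$, and let it act on $T=(S^1)^d$ by negating the $i$th coordinate. Apply Lemma \ref{lem:equiv}, and put $\psi_i=\delta_{a_ib_i}-\delta_{b_ia_i}$. Then $\psi_i(t)=0$ if and only if $a_i\sim_{f(t)}b_i$.

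The function $\psi_i$ is odd in $t_i$ and even in the other coordinates. So $(\psi_1,\dots,\psi_d)$ is a section of $L_1\oplus\dots\oplus L_d$ over $T/G=(\R P^1)^d$, where $L_i$ is the M\"obius line bundle of the $i$th factor. The top Stiefel--Whitney class of this bundle is $w_1(L_1)\cdots w_1(L_d)\neq0$. Hence the section vanishes at some $t$, and $f(t)$ has at least $d$ ties.
\end{proof}

\subsection{Proof of Theorem \ref{th:neutral}}

Fix distinct alternatives $s_1,s_2,\dots$, and let $S_i=\{s_n:n\geq i\}$.

\begin{Lemma}\label{lem:generic}
Let $p_1,p_2,\dots\in\cP$ each have finitely many ties. There are $u^1,u^2,\dots\in\R^X$ such that:
\begin{enumerate}
\item[(a)] if $x\succ_{p_i}y$ and $x,y\notin S_i$, then $u^i(x)>u^i(y)$;
\item[(b)] for every $d$, each convex combination of at most $d+1$ of the $u^i$ represents a member of $\cN_d$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Von Neumann \cite{vonneumann} shows that the numbers
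\[
\theta(t)=\sum_{n\geq0}2^{2^{\lfloor tn\rfloor}}\big/\,2^{2^{n^2}},\qquad t>0,
\]
are algebraically independent over $\mathbb{Q}$. Comparing terms shows that $\theta$ is strictly increasing.

Take a utility for $p_i$. Given a nonsingleton indifference class with value $c$, add $1$ to all values above $c$ and spread the class injectively over $[c,c+1]$. After finitely many such steps and a rescaling, we have an injection $X\to(i,i+1)$ that preserves $\succ_{p_i}$. Compose it with $\theta$. Next, let $c_1,c_2,\dots$ enumerate $\mathbb{Q}$. For each $n\geq i$, add a rational to the value at $s_n$ to bring it within $1/n$ of $c_n$. Call the result $u^i$. Then (a) holds, and the family $(u^i(x))_{i\in\N,\,x\in X}$ is algebraically independent.

Let $u=\sum_{i\in I}\lambda_iu^i$ be a convex combination with $|I|=d+1$, allowing zero weights. We have $|u(s_n)-c_n|<1/n$ for all large $n$. So the range of $u$ is dense in $\R$, and $F(u)$ has no gaps.

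Suppose $F(u)$ has more than $d$ ties. Then there are $d+1$ tied pairs $\{x_l,y_l\}$ that form the edges of a forest. The square matrix $\big(u^i(x_l)-u^i(y_l)\big)_{l,i}$ has $\lambda\neq0$ in its kernel, so its determinant vanishes. This determinant is an integer polynomial in the values $u^i(x)$. It is not the zero polynomial, because differences along the edges of a forest can be prescribed freely, for instance to give the identity matrix. This contradicts algebraic independence.
\end{proof}

\begin{Lemma}\label{lem:extend}
Let $Z$ be a separable metric space with $\dim Z\leq d$, and let $A\subset Z$ be closed. Every continuous $f:A\to\cN_\infty$ has a continuous extension to $Z$ that maps $Z\setminus A$ into $\cN_d$.
\end{Lemma}
\begin{proof}
Strict preferences exist because $|X|\leq2^{\aleph_0}$, so $\cN_d\neq\emptyset$ by Lemma \ref{lem:generic}. We may therefore assume $\emptyset\neq A\neq Z$.

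By (D4), $Z\setminus A$ has a countable, locally finite, open cover $(G_i)$ such that each point lies in at most $d+1$ sets and each $G_i$ lies in a ball with some center $z_i\notin A$ and radius $\rho(z_i,A)/4$. Choose $a_i\in A$ with $\rho(z_i,a_i)<2\rho(z_i,A)$. For $z\in G_i$ and $a\in A$, we have $\rho(z,a)\geq\frac34\rho(z_i,A)$ and $\rho(z,a_i)\leq\frac94\rho(z_i,A)$. Hence $G_i$ is at positive distance from $A$, and
\begin{equation}\label{eq:dug}
\rho(a,a_i)\leq4\rho(a,z).
\end{equation}

Apply Lemma \ref{lem:generic} to $p_i=f(a_i)$. Take a partition of unity $(\lambda_i)$ subordinate to $(G_i)$, and set
\[
f(z)=F\Big(\sum_i\lambda_i(z)u^i\Big)\in\cN_d\qquad\text{for }z\notin A.
\]
This map is continuous on $Z\setminus A$.

To check continuity at $a\in A$, suppose $x\succ_{f(a)}y$, and let $z\notin A$ be close enough to $a$. By \eqref{eq:dug} and continuity on $A$, every $i$ with $z\in G_i$ satisfies $x\succ_{p_i}y$. Each $G_i$ is at positive distance from $A$, so all these indices are also large enough that $x,y\notin S_i$. Thus $u^i(x)>u^i(y)$ for all of them, and $x\succ_{f(z)}y$.
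\end{proof}

\begin{Lemma}\label{lem:regular}
If $p\in\cN_d$ and $x\succ_py$, there is a ranking $\sigma$ such that $p\in[\sigma]$ and every member of $\cN_d$ that admits $\sigma$ lies in $[x,y]$.
\end{Lemma}
\begin{proof}
Since $p$ has no gaps, there is a chain $x=x_0\succ_px_1\succ_p\dots\succ_px_{d+1}=y$. Let $\sigma$ be this ranking. A preference outside $[x,y]$ that admits $\sigma$ is indifferent among $d+2$ alternatives, so it has at least $d+1$ ties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:neutral}]
Neutrality is immediate. Each domain is nonempty and its members have infinitely many indifference classes, so neutrality implies richness.

Let $p\neq q$ in $\cN_\infty$, say with $x\succ_py$ and $y\succsim_qx$. Infinitely many $z$ satisfy $x\succ_pz\succ_py$, so one of them is not $q$-indifferent to $x$. If $z\succ_qx$, then $p$ and $q$ conflict on $\{x,z\}$. Otherwise $y\succ_qz$, and they conflict on $\{y,z\}$. Hence $\cN_\infty$ and each $\cN_d$ are Hausdorff.

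By Lemma \ref{lem:regular}, every subbasic neighborhood of a point in $\cN_d$ contains a closed neighborhood of that point. So $\cN_d$ is regular. The connectivity claims follow from Lemma \ref{lem:extend}, with $Z$ a ball and $A$ its boundary.
\end{proof}

\subsection{Proof of Theorem \ref{th:nobeling}}

We use the following characterization \cite{nagorko,levin}. A $d$-dimensional Polish space $M$ is homeomorphic to $\nu^d$ if it has these two properties:
\begin{enumerate}
\item[(N1)] Every continuous map into $M$ from a closed subset of a separable metric space of dimension at most $d$ extends continuously to the whole space.\footnote{This is Levin's formulation. Nag\'orko does not assume the source is separable. By the Kuratowski--Dugundji theorem, both versions say that $M$ is $(d-1)$-connected and locally $(d-1)$-connected.}
\item[(N2)] For every Polish $Z$ with $\dim Z\leq d$, continuous $f:Z\to M$, and open cover $\mathcal{V}$ of $M$, there is a closed embedding $g:Z\to M$ such that, for each $z$, some member of $\mathcal{V}$ contains both $f(z)$ and $g(z)$.
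\end{enumerate}

Let $Z$ be a separable metric space with $\dim Z\leq d$. For continuous $v_1,\dots,v_n:Z\to\R$, let $T_j$ be the closed set where they take at most $n-j$ distinct values. We say these functions are in \emph{general position} if $\dim T_j\leq d-j$ for $0\leq j\leq d+1$. In that case $T_{d+1}=\emptyset$, so there are at most $d$ ties at each point. The empty list is in general position.

\begin{Lemma}\label{lem:gp}
Let $v_1,\dots,v_n$ be in general position, and let $w:Z\to\R$ and $\varepsilon:Z\to(0,\infty)$ be continuous. There is a continuous $v$ with $|v-w|<\varepsilon$ such that $v_1,\dots,v_n,v$ are in general position. If $Z$ is compact, the functions $v$ that preserve general position are residual in $C(Z)$.
\end{Lemma}
\begin{proof}
We may assume $n\geq1$. Applying (D3) to each $T_j$ gives closed sets $E_1,E_2,\dots$ of dimension at most $0$ whose union $E$ satisfies $\dim(T_j\setminus E)\leq d-j-1$ for $0\leq j\leq d$. Given $v$, let $W$ be the closed set where $v$ equals some $v_i$. Adding $v$ to the list replaces $T_j$ by $T_j\cup(T_{j-1}\cap W)$ for $j\geq1$. By (D1), general position is preserved whenever $W\cap E=\emptyset$.

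Put $w_0=w$ and $\eta_1=\varepsilon/4$. Suppose $w_{m-1}$ and $\eta_m>0$ are given and continuous. Near each point of $E_m$, some constant $c\in[-1,1]$ makes $w_{m-1}+c\eta_m$ differ from every $v_i$. By (D4) with $k=0$, these constants can be chosen to form a locally constant function on $E_m$. Extend it to a continuous $c_m:Z\to[-1,1]$, and put
\[
w_m=w_{m-1}+c_m\eta_m,\qquad
\eta_{m+1}=\min\Big\{\frac{\eta_m}{2},\ \frac{\min_i|w_m-v_i|+\rho(\cdot,E_m)}{4}\Big\}>0.
\]
The $w_m$ converge locally uniformly to a continuous $v$, with $|v-w_m|\leq2\eta_{m+1}$ for all $m\geq0$. So $|v-w|<\varepsilon$, and $v$ differs from every $v_i$ on every $E_m$.

If $Z$ is compact, each condition $W\cap E_m=\emptyset$ is open in $v$, and we have just shown it is dense.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nobeling}]
Identify $X$ with $\N=\{1,2,\dots\}$, and write $B_k$ for $B_{\{1,\dots,k\}}$. The space $\cN_d$ is second countable and regular Hausdorff, hence metrizable.

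Its preimage $F^{-1}(\cN_d)$ is a $G_\delta$ subset of $\R^\N$. Indeed, having at most $d$ ties among $1,\dots,n$ is an open condition on $u$. Having no gaps means that, for each $x$ and $y$, either $u(x)\leq u(y)$ or $u(x)>u(z)>u(y)$ for some $z$; this is the union of a closed and an open condition. A separable metrizable space that is an open continuous image of a Polish space is Polish \cite[Theorem 8.19]{kechris}. So $\cN_d$ is Polish.

Lemma \ref{lem:extend} gives (N1), and Theorem \ref{th:lower}(a) gives $\dim\cN_d\leq d$. It remains to prove (N2), which with $Z=[0,1]^d$ also gives $\dim\cN_d\geq d$.

Fix $Z$, $f$ and $\mathcal{V}$ as in (N2). O'Callaghan \cite[Theorem 1]{ocallaghan} proves the following: if $X$ is countable, $Z$ is perfectly normal, and every set $\{z:x\succ_{f(z)}y\}$ is open, then the preferences $f(z)$ have utility representations that are continuous in $z$. After rescaling, we obtain continuous $u_n:Z\to[0,1]$ with $f(z)=F((u_n(z))_n)$.

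\emph{Step 1: how much of $u$ must be kept.}
For $p\in\cN_d$, consider the least $k\geq1$ such that $B_k(p)\cap\cN_d$ lies in a member of $\mathcal{V}$. This number is locally bounded in $p$, because $q\in B_k(p)$ implies $B_k(q)\subset B_k(p)$. By a partition of unity, it is bounded above by a continuous function $m:\cN_d\to[1,\infty)$. Put $N(z)=m(f(z))+2$.

Given $z_0$, let $p=f(z_0)$ and $k=\lceil m(p)\rceil$. There are a neighborhood $G$ of $z_0$ and a number $\eta\in(0,1]$ such that two things hold for $z\in G$. First, $|m(f(z))-m(p)|<1$, so that $k<N(z)<k+3$. Second, $F(v)\in B_k(p)$ for every $v\in\R^\N$ with $|v_n-u_n(z)|<\eta$ for all $n\leq k$.

A partition of unity gives a continuous $\varepsilon:Z\to(0,1]$ such that each $z$ lies in one of these sets $G$ with $\varepsilon(z)\leq\eta$. Thus, for each $z$ there are $p_z\in\cN_d$ and $k_z=\lceil m(p_z)\rceil>N(z)-3$ such that
\begin{equation}\label{eq:close}
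|v_n-u_n(z)|<\varepsilon(z)\ \text{ for all }n\leq N(z)\quad\Longrightarrow\quad F(v)\in B_{k_z}(p_z).
\end{equation}

\emph{Step 2: the map $g$.}
Take a closed embedding $e=(e_1,e_2,\dots):Z\to\R^\N$, and put $r_\ell=\max_{i\leq\ell}|e_i|$. Let $\phi_1,\phi_2,\dots$ list the rational constants and the functions $\arctan e_i$. Assign to each odd $n$ an index $\ell(n)$, using every index infinitely often. Define
\[
h_n=\begin{cases}n&\text{if $n$ is even},\\ \max\{0,\,1-r_{\ell(n)}/n\}\,\phi_{\ell(n)}&\text{if $n$ is odd}.\end{cases}
\]
Let $\mu_n=\min\{1,\max\{0,n-N\}\}$ and $w_n=(1-\mu_n)u_n+\mu_nh_n$. Then $w_n=u_n$ where $n\leq N$, and $w_n=h_n$ where $n\geq N+1$.

By Lemma \ref{lem:gp}, choose continuous $v_1,v_2,\dots$ with $|v_n-w_n|<\varepsilon/n$ and with every initial segment in general position. Put $g(z)=F((v_n(z))_n)$. This map is continuous, and each $g(z)$ has at most $d$ ties. Since each $\phi_\ell$ is bounded,
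\begin{equation}\label{eq:track}
\begin{gathered}
v_n\to\phi_\ell\ \text{ as $n\to\infty$ through odd $n$ with $\ell(n)=\ell$,}\\
\text{uniformly on any set where $N$ and $r_\ell$ are bounded.}
\end{gathered}
\end{equation}
In particular, $\{v_n(z):n\in\N\}$ is dense in $\R$ for each $z$, so $g(z)\in\cN_d$. By \eqref{eq:close}, both $f(z)$ and $g(z)$ lie in $B_{k_z}(p_z)\cap\cN_d$, and hence in one member of $\mathcal{V}$.

To prove that $g$ is a closed embedding, it suffices to show that $(z_j)$ converges in $Z$ whenever $g(z_j)$ converges to some $p\in\cN_d$. Fix such a sequence.

\emph{Step 3: $N(z_j)$ is bounded.}
Otherwise, pass to a subsequence along which $k_{z_j}\to\infty$. Let $x\succ_py$, and take $\sigma$ from Lemma \ref{lem:regular}. For large $j$, we have $g(z_j)\in[\sigma]$, and the support of $\sigma$ lies in $\{1,\dots,k_{z_j}\}$. Since $g(z_j)\in B_{k_{z_j}}(p_{z_j})$, the preference $p_{z_j}$ admits $\sigma$, and so lies in $[x,y]$. Thus $p_{z_j}\to p$. But $m(p_{z_j})\to\infty$, which contradicts the continuity of $m$.

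\emph{Step 4: for each $k$, $r_k(z_j)$ is bounded.}
Otherwise, pass to a subsequence along which $r_k(z_j)\to\infty$. Let $L\geq1$ bound all the $N(z_j)$, and all the functions $|\phi_\ell|$ with $\ell<k$.

If $n$ is odd and $\ell(n)\geq k$, then $h_n(z_j)=0$ for large $j$. So each odd $n$ satisfies $v_n(z_j)<L+1$ for large $j$. Each even $n$ satisfies $v_n(z_j)<n+\frac12$, and also $v_n(z_j)>n-\frac12$ if $n\geq L+1$.

Hence every $g(z_j)$ ranks the even alternatives above $L+2$ in increasing order, and $p$ ranks them in weakly increasing order. Since $p$ has finitely many ties, $b+2\succ_pb$ for some even $b>L+2$. Since $p$ has no gaps, some $n$ satisfies $b+2\succ_pn\succ_pb$. Then $v_b(z_j)<v_n(z_j)<v_{b+2}(z_j)$ for all large $j$. The bounds above rule this out both for odd $n$ and for even $n$.

\emph{Step 5: $(z_j)$ converges.}
Suppose $\arctan e_i(z_j)$ does not converge for some $i$. Take a rational $c$ strictly between its lower and upper limits. By Steps 3 and 4, \eqref{eq:track} applies on the set $\{z_j:j\in\N\}$. So we can choose distinct alternatives $x,y_0,\dots,y_d$ such that, on this set, $v_x$ is as close as we like to $\arctan e_i$ and each $v_{y_l}$ is as close as we like to $c$.

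Then $g(z_j)$ ranks $x$ above $y_l$ for infinitely many $j$, and below $y_l$ for infinitely many $j$. So $x\sim_py_l$ for every $l$, and $p$ has at least $d+1$ ties, a contradiction. Therefore each bounded sequence $(e_i(z_j))_j$ converges in $\R$. Since $e$ is a closed embedding, $(z_j)$ converges in $Z$.
\end{proof}

\subsection{Proof of Theorem \ref{th:tradeoff}}

\begin{proof}[Proof of part (a)]
We claim that, for every finite set of alternatives, some member of $\cD$ is indifferent among all of them. Enlarge the set to $\{a_1,\dots,a_r\}$ with $r$ prime. Let $\mathbb{Z}/r$ permute these alternatives cyclically, and let it act freely on $S^{2r-1}\subset\mathbb{C}^r$ by roots of unity. Apply Lemma \ref{lem:equiv}, and put $\psi_i=\sum_j\delta_{a_ia_j}$. The map $\psi:S^{2r-1}\to\R^r$ is equivariant for the cyclic shift of coordinates.

If the claim fails, then for every $t$, a worst $a_i$ under $f(t)$ has $\psi_i(t)=0$ and a best one has $\psi_i(t)>0$. So $\psi$ avoids the diagonal. Projecting onto the orthogonal complement of the diagonal and normalizing gives an equivariant map $S^{2r-1}\to S^{r-2}$. The action on $S^{r-2}$ is free because $r$ is prime. But for free actions of a nontrivial finite group, no equivariant map sends a sphere to a sphere of lower dimension \cite{dold}. This proves the claim.

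Two nonempty open subsets of $\cD$ contain sets $[\sigma]\cap\cD$ and $[\tau]\cap\cD$, respectively. A member that is indifferent on the union of the two supports admits both rankings. By Lemma \ref{lem:rank}(a), it lies in both closures. The remaining assertions follow, since a rich domain has two disjoint nonempty open subsets.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $g:\cD\to\R$ be continuous.

\emph{Step 1: there is a countably infinite $Y\subset X$ such that $g(p)=g(q)$ whenever $p$ and $q$ do not conflict on $Y$.}
For each rational $c$, consider the rankings $\tau$ such that $g<c$ on $[\tau]\cap\cD$. Among them, choose a maximal family $\Sigma_c$ in which any two rankings disagree on some pair. When utilities are drawn independently and uniformly from $[0,1]$, these rankings define disjoint events of positive probability. So $\Sigma_c$ is countable. Let $Y$ be a countably infinite set that contains the supports of all rankings in all the $\Sigma_c$.

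Suppose $p$ and $q$ do not conflict on $Y$, but $g(p)<c<g(q)$ for some rational $c$. Choose a finite $A$ such that $g<c$ on $B_A(p)\cap\cD$ and $g>c$ on $B_A(q)\cap\cD$. By Lemma \ref{lem:rank}(a,b), $p$ and $q$ admit rankings $\sigma$ and $\sigma'$ of $A$ that agree on $A\cap Y$. Then $g<c$ on $[\sigma]\cap\cD$ and $g>c$ on $[\sigma']\cap\cD$.

By maximality, some $\tau\in\Sigma_c$ agrees with $\sigma$ on the intersection of their supports. This intersection lies in $A\cap Y$, so $\tau$ also agrees with $\sigma'$ there. By Lemma \ref{lem:rank}(c) and richness, $[\tau]\cap[\sigma']$ contains a member of $\cD$. At that member $g<c$ and $g>c$, a contradiction.

\emph{Step 2: placing a tie in an increasing sequence.}
Since $X$ is uncountable, every bijection between countable subsets of $X$ extends to a permutation. If some member has an infinite indifference class, neutrality gives a member that is indifferent on all of $Y$, and $g$ is constant by Step 1. So assume all indifference classes of all members are finite.

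Fix $k\geq1$ and a set $A$ of $2k$ alternatives. For each $S\subset A$ of size $k$, consider the members that strictly prefer every element of $S$ to every element of $A\setminus S$. These sets are open, nonempty and pairwise disjoint, so they do not cover the connected space $\cD$. Thus some member $p$ orders $A$ as
\[
a_1\precsim_p\dots\precsim_pa_k\sim_pa_{k+1}\precsim_p\dots\precsim_pa_{2k}.
\]
Under $p$, uncountably many alternatives lie strictly above $a_k$, or uncountably many lie strictly below it. Reversing all preferences in $\cD$ if necessary, we may assume the first case occurs for infinitely many $k$.

In that case, the alternatives above $a_k$ take uncountably many utility values, and an uncountable set of reals contains a strictly increasing sequence. So $a_1,\dots,a_{k+1}$ extends to an infinite sequence of distinct alternatives along which $p$ is weakly increasing. Deleting initial terms moves the tie to any earlier position. By neutrality, for every sequence $y=(y_1,y_2,\dots)$ of distinct alternatives and every $k$, some member of $\cD$ is weakly increasing along $y$ and ties $y_k$ with $y_{k+1}$.

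\emph{Step 3: $g$ is constant.}
Fix $p,q\in\cD$ and $\varepsilon>0$. Choose a finite $A$ such that $g$ is within $\varepsilon$ of $g(p)$ on $B_A(p)\cap\cD$, and within $\varepsilon$ of $g(q)$ on $B_A(q)\cap\cD$. Enlarge $Y$ to contain $A$; Step 1 remains valid.

For an enumeration $y$ of $Y$, Step 1 shows that $g$ takes a single value, $\gamma(y)$, on the members that are weakly increasing along $y$. A member that also ties $y_k$ with $y_{k+1}$ stays weakly increasing when these two terms are swapped. So, by Step 2, $\gamma$ is invariant under adjacent swaps, and hence under rearrangements of finitely many terms.

Let $\sigma$ and $\sigma'$ be rankings of $A$ admitted by $p$ and $q$, respectively. Let $y$ and $y'$ list $A$ from worst to best according to $\sigma$ and $\sigma'$, and then list $Y\setminus A$ in a common order. Then $\gamma(y)=\gamma(y')$. A member that is weakly increasing along $y$ admits $\sigma$, so it lies in the closure of $[\sigma]\cap\cD\subset B_A(p)$. Hence $|\gamma(y)-g(p)|\leq\varepsilon$, and likewise $|\gamma(y')-g(q)|\leq\varepsilon$. As $\varepsilon$ was arbitrary, $g(p)=g(q)$.
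\end{proof}

\subsection{Proof of Theorem \ref{th:compact} and Proposition \ref{prop:arc}}

\begin{proof}[Proof of Theorem \ref{th:compact}]
Identify $X$ with $\N$. Choose pairs $(A_n,A'_n)_{n\geq1}$ of disjoint closed subsets of $K$ such that, for any $z\neq z'$, some $n$ has $z\in A_n$ and $z'\in A'_n$.

We construct $v_1,v_2,\dots\in C(K)$. For a ranking $\sigma$ of $\{1,\dots,n\}$, let $O_\sigma$ be the open set where $v_1,\dots,v_n$ are strictly ordered according to $\sigma$. Let $C_\sigma$ be the closed set where they are weakly so ordered. We require the following for every $n$ and every ranking $\sigma$ of $\{1,\dots,n\}$:
\begin{enumerate}
\item[(i)] $O_\sigma\neq\emptyset$;
\item[(ii)] if $n\geq2$, then $C_\sigma$ does not meet both $A_{n-1}$ and $A'_{n-1}$;
\item[(iii)] $C_\sigma=\overline{O_\sigma}$;
\item[(iv)] if $d=\dim K$ is finite, then $v_1,\dots,v_n$ are in general position.
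\end{enumerate}
Start with $v_1=0$. Suppose $v_1,\dots,v_n$ are given. We look for $v=v_{n+1}$. Below, $\sigma$ denotes a ranking of $\{1,\dots,n\}$, and $\tau$ an extension of $\sigma$ to $\{1,\dots,n+1\}$.

\emph{Step 1: (i) and (ii) hold on a nonempty open subset of $C(K)$.}
Both conditions are open in $v$, the second by compactness. Take a continuous $w$ with $w>\max_iv_i$ on $A_n$ and $w<\min_iv_i$ on $A'_n$. We obtain $v$ by modifying $w$ on finitely many small, disjoint, closed balls inside each $O_\sigma$. There is room to do so because nonempty open subsets of $K$ are infinite. A modification inside $O_\sigma$ does not affect $C_{\sigma'}$ for $\sigma'\neq\sigma$.

If $C_\sigma$ misses $A_n$ or $A'_n$, use $n+1$ balls to make $v$ take each of the $n+1$ strict positions relative to $v_1,\dots,v_n$. Then (i) holds for every $\tau$, and (ii) holds because $C_\tau\subset C_\sigma$.

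Now suppose $C_\sigma$ meets both sets. By (iii), the open set $G=\{z\in O_\sigma:w(z)>\max_iv_i(z)\}$ is nonempty, and $w<\min_iv_i$ somewhere in $O_\sigma\setminus G$. So the bottom position already occurs. Use $n$ balls inside $G$ to make $v$ take the other $n$ positions, keeping $v>\min_iv_i$ throughout $G$. Then (i) holds. Moreover, $v>\min_iv_i$ on $C_\sigma\cap A_n$, and $v<\min_iv_i$ on $C_\sigma\cap A'_n$. So $C_\tau$ misses $A_n$ if $\tau$ ranks $n+1$ last, and misses $A'_n$ otherwise.

\emph{Step 2: (iii) and (iv) hold on a residual subset of $C(K)$.}
For (iv), this is Lemma \ref{lem:gp}. For (iii), consider the open balls $U$ with rational radii and centers in a countable dense set. Let $2U$ be the concentric ball of twice the radius. For each $\tau$ and $U$, the set
\[
H_{\tau,U}=\{v:\ C_\tau\cap\overline U=\emptyset\ \text{ or }\ O_\tau\cap2U\neq\emptyset\}
\]
is open. To see that it is dense, suppose $z\in C_\tau\cap\overline U$. By (iii) for $\sigma$, there are points $z'\in O_\sigma\cap2U$ arbitrarily close to $z$. The values of $v(z')$ that put $z'$ in $O_\tau$ form a nonempty open interval, whose distance from the current value tends to $0$ as $z'\to z$. So adding an arbitrarily small constant moves $v$ into $H_{\tau,U}$. Any $v$ that lies in all the $H_{\tau,U}$ satisfies (iii).

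By the Baire category theorem, some $v$ satisfies (i)--(iv). This completes the induction.

\emph{Step 3: the domain.}
Let $f(z)=F((v_n(z))_n)$ and $\cD=f(K)$. If $z\neq z'$, then by (ii) there is an $n$ such that $f(z)$ and $f(z')$ admit no common ranking of $\{1,\dots,n\}$. By Lemma \ref{lem:rank}(b), they conflict. So $f$ is injective and $\cD$ is Hausdorff. As $f$ is continuous and $K$ is compact, $f$ is a homeomorphism onto $\cD$. Condition (i) gives richness, and (iv) gives part (c).

Let $s$ be a strict preference, and let $\sigma_n$ be its restriction to $\{1,\dots,n\}$. The sets $C_{\sigma_n}$ are nonempty, compact and decreasing, so they have a common point $z$. Then $s$ refines $f(z)$. It refines no other member, since distinct members conflict. This proves part (a).

Finally, let $q\in\cP\setminus\cD$. Since $X$ is countable, $q$ has a strict refinement in $\cP$, and this refines some $p\in\cD$. So $p$ and $q$ do not conflict. By Lemma \ref{lem:rank}(d), no domain containing $\cD\cup\{q\}$ is Hausdorff. This proves part (b).
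\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:arc}]
Run the previous construction with $K=[0,1]$, replacing Step 2 as follows. In the open set from Step 1, choose a polynomial $v$ of higher degree than $v_1,\dots,v_n$. Add a small constant so that the zeros in $[0,1]$ of each $v-v_i$ are simple and avoid $0$, $1$, and the finitely many points where earlier functions tie. This excludes only finitely many constants.

At each stage there are then finitely many points with a tie. Each is an interior point at which exactly one pair is tied, and that pair changes order there. So (iii) and (iv) hold. The resulting domain has countably many non-strict members, each with one tie and thus two strict refinements. By part (a) of Theorem \ref{th:compact}, every other strict preference refines a strict member, and so equals it.

For the second claim, let $\cD$ be Hausdorff and omit only finitely many strict preferences. Each $[\sigma]$ contains infinitely many strict preferences, so $\cD$ is rich. By Lemma \ref{lem:rank}(d), distinct members have no common refinement. Thus the strict refinements of a non-strict member are omitted from $\cD$, and distinct non-strict members have different ones. Hence the set $R$ of non-strict members is finite, and so closed in $\cD$.

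Let $f:[0,1]\to\cD$ be a path. If its image lies in the finite Hausdorff space $R$, it is constant. Otherwise, let $J$ be a component of the open set $f^{-1}(\cD\setminus R)$. Among strict preferences every $[x,y]$ is both open and closed, so $f$ is constant on $J$. Points of $\cD$ are closed, so $f$ is constant on $\overline J$, which forces $\overline J=J$. Thus $J$ is open and closed in $[0,1]$, so $J=[0,1]$ and $f$ is constant.
\end{proof}

\end{document}
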